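\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[hmargin=3cm]{geometry}
\usepackage{amsmath,amssymb,bm,booktabs}
\usepackage{natbib}

\def\bX{{\bm X}}
\def\bw{{\bm w}}
\def\bp{{\bm p}}
\def\bq{{\bm q}}
\def\bbeta{{\bm \beta}}

\title{\textbf{Sharp Bounds Between Marginal and Stratum-Specific Wilcoxon Two Sample Effects}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wilcoxon two sample statistic can be adjusted for randomization strata by calibration, which estimates the marginal effect, or by stratification, which averages the effects within strata. We ask how far apart these effects can be. For continuous outcomes and finitely many strata with given probabilities and effects, we obtain the exact range of the marginal effect. We do so with no further assumption, under stochastic ordering within strata, and under likelihood ratio ordering within strata. If all stratum effects are at least $p$, then the marginal effect is at least $p/(2-\log p)$, and this is the best bound that does not depend on the number of strata. With an even number $K$ of strata, a common effect $p>1/2$ can be reversed in the marginal comparison if and only if $p^2+(1+2/K)p<2$. Ordering prevents reversal but not amplification. A small common excess over $1/2$ can grow to the order of its square root under stochastic ordering, and by a factor of up to $3/2$ under likelihood ratio ordering.
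\end{abstract}

\section{Introduction}

Suppose that $n$ independently sampled units are randomized among $J\ge 2$ treatments with target proportions $\pi_1,\dots,\pi_J>0$. Let $A_i$ be the treatment of unit $i$, and let $Y_{ij}$ be its outcome under treatment $j$, with continuous distribution $F_j$. Treatments $j$ and $k$ are often compared through the Wilcoxon two sample statistic and the effect that it estimates,
\begin{equation}\label{wil}
U_{jk}=\frac{1}{n_jn_k}\sum_{i:A_i=j}\ \sum_{i':A_{i'}=k} I(Y_{ij}\le Y_{i'k}),
\qquad \theta=\int F_j\,dF_k ,
\end{equation}
where $n_t$ is the size of treatment group $t$ and $I(\cdot)$ is the indicator function. We say that $\theta>1/2$ favors treatment $k$.

Most clinical trials balance the assignments over the levels, or strata, of a discrete baseline covariate $Z$, and there are two ways to bring $Z$ into the Wilcoxon comparison. The older one computes the statistic in each stratum and takes a weighted average \citep{vE}. \citet{Lou} instead calibrate $U_{jk}$ by covariates. Their statistic still estimates $\theta$, and its asymptotic distribution is the same under all commonly used covariate-adaptive randomization schemes. For a difference of means the two approaches have one target. For the Wilcoxon statistic they do not, because $\theta$ also compares units from different strata. An analyst who moves from stratification to calibration therefore needs to know how much the target can change. Given the effect in every stratum of a randomized trial, which values can $\theta$ take?

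For the odds ratio the corresponding answer is reassuring: under randomization, a common conditional odds ratio is moved toward one and never across it \citep{NJ}. For the Wilcoxon effect, paradoxes are known from examples. \citet{TB} place nontransitive dice in different strata. In the version given by \citet{Brunner}, the effect is $0.57$ in each of three strata while $\theta=1/2$. A cycle of dice cannot give a common effect above $3/4$ \citep{Usiskin}, but strata need not form a cycle. Another line of work starts from the paradox of \citet{Hand} and uses $F_j$ and $F_k$ to bound the comparison of two potential outcomes of the same unit \citep{Fay,Lu}. We have not found the range of $\theta$ for given stratum effects in this literature, even when the effect is the same in all strata.

This paper determines that range. In Section 2.2 we show that each stratum can be replaced by one described by just two numbers. This leads in Section 2.3 to the exact range of $\theta$ for arbitrary stratum probabilities and effects, with or without an ordering of the two treatments within strata. Section 2.4 gives explicit solutions when the stratum effects have a common bound. For example, if every stratum effect equals $1/2$, then $\theta$ is between $0.1856$ and $0.8144$, and with enough strata it can be anywhere from $0.186$ to $0.814$. A treatment can win $73\%$ of the comparisons in each of two strata, or $92\%$ in each of eight, and still lose the marginal comparison. In Section 3 we turn to the stratified and calibrated tests. They can reject in opposite directions. With fixed strata that are all stochastically ordered, the calibrated statistic diverges whenever the stratified one does, but the converse is false. Section 4 tabulates the bounds, and Section 5 gives two small data sets that attain them.

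\section{Bounding the Marginal Effect}

\subsection{Stratum effects}

Let $Z$ have $K\ge2$ levels with probabilities $w_z>0$, and let $F_{tz}$ be the distribution of the outcome under treatment $t$ in stratum $z$. Since $Z$ is a baseline covariate, $F_t=\sum_z w_zF_{tz}$ with the same weights for both treatments. Hence
\begin{equation}\label{dec}
\theta=\sum_{z,z'}w_zw_{z'}\theta_{zz'},\qquad \theta_{zz'}=\int F_{jz}\,dF_{kz'} .
\end{equation}
The effect in stratum $z$ is $p_z=\theta_{zz}$. We write $\bw=(w_1,\dots,w_K)$ and $\bp=(p_1,\dots,p_K)$, and consider three conditions, each stronger than the one before.
\begin{description}
\item (C0) All $F_{jz}$ and $F_{kz}$ are continuous.
\item (C1) In addition to (C0), $F_{kz}\le F_{jz}$ for every $z$.
\item (C2) In addition to (C0), for every $z$, $F_{jz}$ and $F_{kz}$ have densities with respect to a common measure such that $f_{kz}(s)f_{jz}(t)\le f_{kz}(t)f_{jz}(s)$ whenever $s<t$.
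\end{description}
The stochastic ordering (C1) holds if changing from treatment $j$ to $k$ lowers the outcome of no unit. The likelihood ratio ordering (C2) holds if treatment $k$ shifts a log-concave density upward in each stratum, where both the density and the shift may depend on $z$. Either condition implies $p_z\ge1/2$.

\subsection{Reduction to two numbers per stratum}

We first describe a way to make $\theta$ small. Give the strata disjoint intervals of outcome values. In stratum $z$, put a fraction $x_z$ of the outcomes under $j$ at the left end of its interval, and the rest above all the intervals. Put a fraction $y_z$ of the outcomes under $k$ at the right end of the interval, and the rest below all the intervals. Then $p_z=x_zy_z$. If the intervals are arranged in increasing order of $x_z/y_z$, then
\begin{equation}\label{pair}
\theta_{zz'}+\theta_{z'z}=\min(x_zy_{z'},\,x_{z'}y_z),\qquad z\ne z'.
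\end{equation}

No other arrangement can do better. To see this, take any continuous $F$ and $G$ with $q=\int F\,dG>0$. Draw $T$ from the distribution $q^{-1}F\,dG$ and define
\begin{equation}\label{rand}
x=\max\{F(T),q\},\qquad y=q/x .
\end{equation}
Both numbers are in $[0,1]$, and $xy=q$. Since $\int_{-\infty}^tF\,dG\le\min\{F(t),q\}$,
\begin{equation}\label{dom1}
E\{xI(T\le t)\}\le q^{-1}\max\{F(t),q\}\min\{F(t),q\}=F(t).
\end{equation}
Since $x\ge F(T)$, for every Borel set $B$,
\begin{equation}\label{dom2}
E\{yI(T\in B)\}\le \int_B dG .
\end{equation}
When $q=0$ these inequalities hold with $x=y=0$. Apply the construction to $(F,G)=(F_{jz},F_{kz})$, independently for different $z$. For $z\neq z'$, (\ref{dom1}) and (\ref{dom2}) give
$$
E\{x_zy_{z'}I(T_z\le T_{z'})\}\le E\{F_{jz}(T_{z'})\,y_{z'}\}\le\theta_{zz'} .
$$
Adding the same inequality with $z$ and $z'$ exchanged, we obtain
$$
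\theta_{zz'}+\theta_{z'z}\ge E\{\min(x_zy_{z'},\,x_{z'}y_z)\}.
$$
By (\ref{dec}) and (\ref{pair}), the marginal effect of any population is therefore at least an average of marginal effects of the special populations with the same $\bw$ and $\bp$.

\subsection{The exact range}

A reduction of this kind also holds under (C1) and (C2), with the product $xy$ replaced by other functions. For $(x,y)\in[0,1]^2$ let
$$
\psi_0(x,y)=xy,\qquad \psi_1(x,y)=xy-\tfrac12(x+y-1)_+^2,\qquad \psi_2(x,y)=\tfrac12xy ,
$$
where $a_+=\max(a,0)$. For $m=0,1,2$ and $\bq=(q_1,\dots,q_K)$, define
\begin{equation}\label{L}
L_m(\bw,\bq)=\sum_z w_z^2q_z+\min\ \sum_{z<z'}w_zw_{z'}\min(x_zy_{z'},\,x_{z'}y_z),
\end{equation}
where the outer minimum is over $(x_z,y_z)\in[0,1]^2$ with $\psi_m(x_z,y_z)=q_z$ for all $z$. Shrinking $(x_z,y_z)$ toward the origin cannot increase the objective. Thus the constraints may be replaced by $\psi_m(x_z,y_z)\ge q_z$, and $L_m$ is nondecreasing in each $q_z$.
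\vspace{3mm}

\noindent{\bf Theorem 1}. Fix the stratum probabilities $\bw$ and the stratum effects $\bp$.
\begin{enumerate}
\item[(i)] Under (C0), the set of possible values of $\theta$ is
$$\big[\,L_0(\bw,\bp),\ \ 1-L_0(\bw,{\bm 1}-\bp)\,\big].$$
\item[(ii)] Let $p_z\ge1/2$ for all $z$. Under (C$m$), $m=1$ or $2$, the set of possible values of $\theta$ is
$$\Big[\,\tfrac12+\sum_zw_z^2\big(p_z-\tfrac12\big),\ \ 1-L_m(\bw,{\bm 1}-\bp)\,\Big].$$
\end{enumerate}

All four theorems of this paper are proved in the Appendix. Three comments help to read Theorem 1.
\begin{enumerate}
\item[(a)] For two strata, $L_0(\bw,\bp)=w_1^2p_1+w_2^2p_2+w_1w_2p_1p_2$. This case amounts to the elementary inequality $\theta_{12}+\theta_{21}\ge p_1p_2$. Applying that inequality to every pair of strata gives $\theta\ge(\sum_zw_zp_z)^2/2$. The pairs cannot in general all be extremal at once, and Theorem 2 shows that the bound $p^2/2$ for a common effect $p$ has the wrong order as $p\to0$.
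\item[(b)] The lower end in (ii) is the usual attenuation. It occurs when the outcomes of different strata do not overlap.
\item[(c)] The upper end in (ii) can exceed every $p_z$. Under (C1), two equally likely strata with $p_1=p_2=(1+\epsilon^2)/2$, $0<\epsilon<1$, allow
\begin{equation}\label{root}
\theta=1-\tfrac14\{(1-\epsilon^2)+(1-\epsilon)^2\}=(1+\epsilon)/2 ,
\end{equation}
attained at $(x_1,y_1)=(1-\epsilon,1)$ and $(x_2,y_2)=(1,1-\epsilon)$.
\end{enumerate}

\subsection{Explicit bounds}

We now assume only a common bound on the stratum effects. The first result holds for any number of strata. Define
$$
\ell(p)=\frac{p}{2-\log p},\qquad 0<p\le1,
$$
and, for $0<q\le1/2$ and $r\ge0$,
\begin{equation}\label{nu}
\nu_q(r)=\begin{cases}1+r-\sqrt{(1-2q)(1+r^2)}, & r\le q(1+r)^2,\\ 2\sqrt{qr}, & r> q(1+r)^2.\end{cases}
\end{equation}

\noindent{\bf Theorem 2}. Let $K$ and $\bw$ be arbitrary and $0<p<1$.
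\begin{enumerate}
\item[(i)] Under (C0), $\theta\ge\ell(p)$ if all $p_z\ge p$, and $\theta\le1-\ell(1-p)$ if all $p_z\le p$.
\item[(ii)] Under (C1), if $p\ge1/2$ and all $p_z\le p$, then
$$\theta\le1-\bigg\{4\int_0^1\frac{dr}{\nu_{1-p}(r)^2}\bigg\}^{-1}.$$
For $p\le3/4$, with $\epsilon=\sqrt{2p-1}$ and $c=\sqrt{2-\epsilon^2}$, this bound equals
\begin{equation}\label{closed}
1-\frac{c^2}{4}\bigg\{\frac1{1-\epsilon}+\frac{\epsilon}{c}\log\frac{2-\epsilon+c}{\sqrt2\,(1-\epsilon)}\bigg\}^{-1}.
\end{equation}
\item[(iii)] Under (C2), if $p\ge1/2$ and all $p_z\le p$, then $\theta\le1-\ell(2-2p)$.
\end{enumerate}
None of the four bounds can be improved. For each of them and every $K$, there is a population satisfying the stated condition, with $K$ equally likely strata and all $p_z=p$, whose $\theta$ is within $1/K$ of the bound.
\vspace{3mm}

The three conditions behave very differently as $p$ decreases to $1/2$. The upper bound in (i) stays above $0.814$. The bound in (ii) is
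$$
\frac12+\bigg\{\frac12+\frac{\log(1+\sqrt2)}{2\sqrt2}\bigg\}\sqrt{2p-1}+O(2p-1),
$$
where the constant in braces is about $0.8116$. Finally, $\ell$ is convex with $\ell(1)=1/2$ and $\ell'(1)=3/4$, so (iii) gives
\begin{equation}\label{three}
\theta-\tfrac12\le\tfrac32\max_z\big(p_z-\tfrac12\big)\qquad\mbox{under (C2)},
\end{equation}
and $3/2$ is the best constant.

Since $\ell(p)<1/2$ for $p<1$, every common effect $p\in(1/2,1)$ can be reversed if there are enough strata. The next result tells how many are needed. Let $\ell_K(p)$ be the infimum of $\theta$ over all populations satisfying (C0) with $K$ strata, arbitrary $\bw$, and all $p_z\ge p$. Exchanging the treatments shows that the supremum of $\theta$ when all $p_z\le p$ is $1-\ell_K(1-p)$.

For positive integers $a$ and $b$ with $d=K-a-b\ge0$, write $\gamma_a=a/(a+1)$ and
\begin{equation}\label{Q}
Q_{ab}=\begin{cases}\dfrac{1-\gamma_a\gamma_b\,p^2}{2(\gamma_a+\gamma_b-2\gamma_a\gamma_b\,p)}, & d=0,\\[4mm]
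\{\gamma_a(2-s)+\gamma_b(2-t)+d(1-r)\}^{-1}, & d\ge1.\end{cases}
\end{equation}
In the second case, $r,s,t\in(0,1)$ solve
\begin{equation}\label{rst}
r=\gamma_as(2-s)=\gamma_bt(2-t),\qquad s\,t\,r^{d-1}=p .
\end{equation}
There is at most one solution, because $s$ and $t$ increase with $r$. We set $Q_{ab}=\infty$ if there is none.
\vspace{3mm}

\noindent{\bf Theorem 3}. Let $K\ge2$ and $0<p<1$.
\begin{enumerate}
\item[(i)] $\ell_K(p)=p\min_{a,b}Q_{ab}$, and this value is attained with all $p_z=p$. The equation $\ell_K(p)=1/2$ has a unique root $p_K^*$, which lies in $(1/2,1)$. Under (C0), $K$ strata with common effect $p$ allow $\theta<1/2$ if and only if $p<p_K^*$.
\item[(ii)] If $K$ is even, then
$$
\ell_K(p)=\frac p4\Big(1+p+\frac2K\Big)\quad\mbox{for } p\ge1-\frac2K ,
$$
attained with equally likely strata, and
$$
p_K^*=\frac{\sqrt{(K+2)^2+8K^2}-(K+2)}{2K}=1-\frac{2}{3K}+O(K^{-2}).
$$
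\item[(iii)] Let $p>1/2$. Under (C2), the largest $\theta$ with $K$ strata, arbitrary $\bw$, and all $p_z\le p$ is
$$
1-(1-p)\bigg[1+(K-1)\tanh\bigg\{\frac{-\log(2-2p)}{2(K-1)}\bigg\}\bigg]^{-1}.
$$
\end{enumerate}

Under (C1) we have no closed form for general fixed $K$. The range in that case is given by Theorem 1(ii).

\section{Inference}

Let $n_z$ be the number of units in stratum $z$, and let $n_{zt}$ of them receive treatment $t$. Denote by $\widehat\theta_{zz'}$ the statistic (\ref{wil}) computed from the units with treatment $j$ in stratum $z$ and those with treatment $k$ in stratum $z'$. The stratified statistic and the calibrated statistic of \citet{Lou} are
$$
U_{jk}^{\rm S}=\sum_z\frac{n_z}{n}\,\widehat\theta_{zz},\qquad
U_{jk}^{\rm C}=U_{jk}+(\bar\bX_j-\bar\bX)^\top\widehat\bbeta_j-(\bar\bX_k-\bar\bX)^\top\widehat\bbeta_k .
$$
Here we take $\bX$ to be the vector of indicators of $K-1$ strata, with mean $\bar\bX_t$ in group $t$ and mean $\bar\bX$ overall. The vector $\widehat\bbeta_j$ is the inverse sample covariance matrix of $\bX$ times the sample covariance, in group $j$, between $\bX_i$ and $\widehat F_k(Y_{ij})$, where $\widehat F_k$ is the empirical distribution of group $k$. The vector $\widehat\bbeta_k$ is defined symmetrically. The weights in $U_{jk}^{\rm S}$ are asymptotically those of \citet{vE}.

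\subsection{Inequalities between the statistics}

The bounds of Section 2 also apply to data. Suppose that $n_{zt}=\pi_tn_z>0$ for $t=j,k$ and all $z$, as with completed stratified permuted blocks. Then $\bar\bX_j=\bar\bX_k=\bar\bX$ and
$$
U_{jk}^{\rm C}=U_{jk}=\sum_{z,z'}\frac{n_z}{n}\frac{n_{z'}}{n}\,\widehat\theta_{zz'} .
$$
Spreading each observation uniformly over a short interval gives continuous distributions with $\theta_{zz'}=\widehat\theta_{zz'}$. Hence all bounds under (C0) hold for $U_{jk}^{\rm C}$ at every sample size, with $w_z=n_z/n$ and $p_z=\widehat\theta_{zz}$. The same argument covers tied data when ties are counted as one half.

\subsection{Comparison of the stratified and calibrated tests}

We use the following part of the condition on randomization in \citet{LouEL}. It is met by simple randomization and by stratified permuted blocks.
\begin{description}
\item (D) Given $Z_1,\dots,Z_n$, the assignments are independent of the outcomes, and $n_{zt}/n_z=\pi_t+O_p(n^{-1/2})$ for all $z$ and $t$.
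\end{description}
The two tests compare
$$
T^{\rm S}=\sqrt n\,(U_{jk}^{\rm S}-\tfrac12)\qquad\mbox{and}\qquad T^{\rm C}=\sqrt n\,(U_{jk}^{\rm C}-\tfrac12)
$$
with bounded critical values. When $F_{jz}=F_{kz}$ for all $z$, the limit of $T^{\rm S}$ is $N(0,\sigma_0^2)$ with $\sigma_0^2=\frac1{12}(\pi_j^{-1}+\pi_k^{-1})$. Divergence below is in probability.
\vspace{3mm}

\noindent{\bf Theorem 4}. Fix $K$ and a randomization scheme satisfying (D). In (ii) and (iii) the outcome distributions may depend on $n$, but $\bw$ may not.
\begin{enumerate}
\item[(i)] For every $p\in(1/2,p_K^*)$ there is a population satisfying (C0), with all $p_z=p$, for which $T^{\rm S}\to+\infty$ and $T^{\rm C}\to-\infty$. If (C0) holds and all $p_z>p_K^*$, then both tend to $+\infty$.
\item[(ii)] Under (C1), $T^{\rm S}\to+\infty$ implies $T^{\rm C}\to+\infty$. With two equally likely strata, there is a sequence of populations satisfying (C1) for which $T^{\rm C}\to+\infty$ while $T^{\rm S}$ converges in distribution to its null limit $N(0,\sigma_0^2)$.
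\item[(iii)] Under (C2), $T^{\rm S}\to+\infty$ if and only if $T^{\rm C}\to+\infty$.
\end{enumerate}

Part (i) shows that the choice between the two adjustments can decide which treatment is declared better. Part (ii) gives a reason to prefer calibration when the treatment harms no one. The comparisons across strata, which the stratified test discards, can carry enough evidence for power tending to one while the power of the stratified test tends to its level.

\section{Numerical Results}

Table~\ref{t1} gives the bounds on $\theta$ for a common stratum effect $p$, and Table~\ref{t2} gives the reversal threshold $p_K^*$. All entries are evaluations of the formulas in Theorems 2 and 3. For three strata, Theorem 3(i) reads
$$
\ell_3(p)=p\,\min\bigg\{\frac{3-p^2}{7-4p},\ \frac{2}{2+(2-\sqrt p)^2}\bigg\},
$$
which gives $p_3^*=(26-4\sqrt{22})/9$.

\begin{table}[htbp]
\centering
\caption{Sharp bounds on $\theta$ when every stratum effect equals $p$. Under (C1) and (C2), the infimum over all $K$ is $1/2$.}\label{t1}
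\vspace{2mm}
\begin{tabular}{ccccccc}
\toprule
 & \multicolumn{2}{c}{(C0), $K=2$} & \multicolumn{2}{c}{(C0), any $K$} & (C1), any $K$ & (C2), any $K$\\
$p$ & lower & upper & lower & upper & upper & upper\\
\midrule
0.50 & 0.3125 & 0.6875 & 0.1857 & 0.8143 & 0.5000 & 0.5000\\
0.55 & 0.3506 & 0.7244 & 0.2117 & 0.8392 & 0.7249 & 0.5725\\
0.60 & 0.3900 & 0.7600 & 0.2390 & 0.8628 & 0.7996 & 0.6401\\
0.70 & 0.4725 & 0.8275 & 0.2970 & 0.9064 & 0.8867 & 0.7610\\
0.75 & 0.5156 & 0.8594 & 0.3278 & 0.9262 & 0.9158 & 0.8143\\
\bottomrule
\end{tabular}
\end{table}

\begin{table}[htbp]
\centering
\caption{The threshold $p_K^*$ below which a common stratum effect can be reversed under (C0).}\label{t2}
\vspace{2mm}
\begin{tabular}{cccccccc}
\toprule
$K$ & 2 & 3 & 4 & 6 & 8 & 12 & 20\\
\midrule
$p_K^*$ & 0.7321 & 0.8043 & 0.8508 & 0.8968 & 0.9212 & 0.9465 & 0.9674\\
\bottomrule
\end{tabular}
\end{table}

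We draw three conclusions from the tables.
\begin{enumerate}
\item One binary stratification factor is enough to reverse an effect of moderate size.
\item Stochastic ordering protects the direction of the effect but says little about its size. At $p=0.6$ it lowers the upper bound only from $0.86$ to $0.80$.
\item Likelihood ratio ordering keeps amplification small, but does not remove it.
\end{enumerate}
These are worst cases. In the extremal populations the strata occupy largely different ranges of the outcome, and the bounds do not say how often this happens in trials.

\section{Example}

Table~\ref{t3} contains two artificial data sets. Each has two strata, ten units per treatment in each stratum, and an outcome scored from 1 to 6. Ties count one half. The design is exactly balanced, so $U_{jk}^{\rm C}=U_{jk}$.

\begin{table}[htbp]
\centering
\caption{Numbers of units with each score.}\label{t3}
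\vspace{2mm}
\begin{tabular}{ccccccccccccccc}
\toprule
 & & \multicolumn{6}{c}{Data set 1} & & \multicolumn{6}{c}{Data set 2}\\
Stratum & Treatment & 1&2&3&4&5&6 & & 1&2&3&4&5&6\\
\midrule
1 & $j$ & 0&7&0&0&0&3 & & 0&7&3&0&0&0\\
1 & $k$ & 0&0&10&0&0&0 & & 0&7&0&0&0&3\\
2 & $j$ & 0&0&0&10&0&0 & & 3&0&0&0&7&0\\
2 & $k$ & 3&0&0&0&7&0 & & 0&0&0&3&7&0\\
\bottomrule
\end{tabular}
\end{table}

In data set 1, treatment $k$ wins 70 of the 100 comparisons in each stratum, but only 49 of the 200 comparisons across strata. Thus $U_{jk}^{\rm S}=0.7$ and $U_{jk}^{\rm C}=189/400=0.4725=\ell_2(0.7)$.

Data set 2 is what one would see if treatment $k$ raised the scores of three units in each stratum by three points and left the others unchanged. Here $U_{jk}^{\rm S}=0.545$ and $U_{jk}^{\rm C}=0.65$, which is (\ref{root}) with $\epsilon=0.3$. The marginal excess over $1/2$ is more than three times the excess in either stratum.

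\appendix

\section{Proof of Theorem 1}

Every pair $(F,G)$ of continuous distribution functions is said to be of type 0. It is of type 1 if $F\le G$, and of type 2 if it has densities with respect to a measure $\mu$ satisfying $f(s)g(t)\le f(t)g(s)$ for $s<t$. Condition (C$m$) says that each $(F_{kz},F_{jz})$ is of type $m$. We show that
\begin{equation}\label{goal}
\min\sum_{z,z'}w_zw_{z'}\int F_z\,dG_{z'}=L_m(\bw,\bq),
\end{equation}
where the minimum is over pairs $(F_z,G_z)$ of type $m$ with $\int F_z\,dG_z=q_z$.

We use the theorem of \citet{Prekopa}: integrating a log-concave function over some of its variables gives a log-concave function of the others. The area of a planar set $B$ is denoted by $|B|$.
\vspace{3mm}

\noindent{\bf Lemma 1}. Let $(F,G)$ be of type $m$, $q=\int F\,dG$, and $-\infty=t_0<t_1<\dots<t_N=\infty$. There are random variables $x,y\in[0,1]$ and $R\in\{1,\dots,N\}$ such that $\psi_m(x,y)\ge q$ and, for $i=0,\dots,N$,
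$$
E\{xI(R\le i)\}\le F(t_i),\qquad E\{yI(R>i)\}\le1-G(t_i).
$$

\noindent{\em Proof}. If $q=0$, take $x=y=0$. Let $q>0$. For $m=0$, use (\ref{rand})--(\ref{dom2}) and define $R$ by $t_{R-1}<T\le t_R$.

For $m=2$, the ordering of the densities gives
$$
h(t):=F(t)g(t)+\{1-G(t)\}f(t)=\int\min\{f(s)g(t),\,f(t)g(s)\}\,\mu(ds).
$$
The first expression shows that $\int h\,d\mu=2q$. The second shows that $h\le\min(f,g)$, so that $2q\le1$, and also that $h(t)\le F(s)g(t)+\{1-G(s)\}f(t)$ for all $s$. Hence, whenever $h(t)>0$,
$$
q=\int F\,dG\ge\int_0^1\frac{\{h(t)-vf(t)\}_+}{g(t)}\,dv=\frac{h(t)^2}{2f(t)g(t)} .
$$
Draw $T$ with density $h/(2q)$, and put $x=\max\{h(T)/g(T),\,2q\}$ and $y=2q/x$. Then $x,y\in[0,1]$ and $\psi_2(x,y)=q$. At $T$ we have
$$
\frac{xh}{2q}=\max\Big(\frac{h^2}{2qg},\,h\Big)\le f,\qquad \frac{yh}{2q}=\frac hx\le g .
$$
The conclusion follows with $R$ defined as before.

For $m=1$, let $\Delta=\{(u,v):u,v\ge0,\ u+v\le1\}$, so that $\psi_1(x,y)=|\Delta\cap([0,x]\times[0,y])|$. A {\em chain} is a sequence of points $P_i=(u_i,v_i)\in[0,1]^2$, $i=0,\dots,N$, with
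$$0=u_0\le\dots\le u_N,\qquad v_0\ge\dots\ge v_N=0 .$$
Its {\em value} is $|\Delta\setminus\bigcup_iO(P_i)|$, where $O(u,v)=(u,\infty)\times(v,\infty)$.

The points $(F(t_i),1-G(t_i))$ form a chain with value at least $q$. Indeed, the set $\bigcup_t[0,F(t)]\times[0,1-G(t)]$ has area $q$, lies in $\Delta$ because $F\le G$, and meets no $O(P_i)$. It is therefore enough to show that every chain admits $(x,y,R)$ with $\psi_1(x,y)$ at least its value and
\begin{equation}\label{chain}
E\{xI(R\le i)\}\le u_i,\qquad E\{yI(R>i)\}\le v_i\qquad\mbox{for all } i.
\end{equation}
We use induction on the number of distinct points.

Suppose first that every point lies on a coordinate axis. This includes all chains with at most two distinct points. Let $R$ be the smallest $i\ge1$ with $v_i=0$, and put $x=u_R$ and $y=v_{R-1}$. Then $u_i=0$ for $i<R$, the value is $\psi_1(x,y)$, and (\ref{chain}) holds.

Otherwise, take a point $P$ of the chain that lies on neither axis. Let $(u^-,v^-)$ and $(u^+,v^+)$ be the nearest points before and after it that differ from $P$, and let $B=[u^-,u^+]\times[v^+,v^-]$. Replacing all copies of $P$ by any $P'\in B$ gives a chain. Its value is a constant minus
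$$\omega(P')=|O(P')\cap B\cap\Delta| ,$$
because the quadrants of the other points miss $B$ and cover $O(P')\setminus B$. The function $\omega$ is continuous on the plane, and it is log-concave by Pr\'ekopa's theorem. Thus $\{\omega>\omega(P)\}$ is an open convex set that does not contain $P$, and some line through $P$ misses it. It follows that $P$ is a convex combination of two points $P'$ and $P''$ on the boundary of $B$ at which $\omega\le\omega(P)$. If $P$ is already on the boundary, take $P'=P''=P$.

The point $P'$ shares a coordinate with one of the two neighboring points, so one of these two points is coordinatewise no larger than the other. In the chain containing $P'$, replace all copies of the larger point by the smaller one. The result is a chain with the same union of quadrants, with no coordinate increased, and with fewer distinct points than the original chain. Do the same for $P''$. We now have two chains to which the induction hypothesis applies. Their values are at least the original value, and a convex combination of them is coordinatewise at most the original chain. The corresponding mixture of their triples $(x,y,R)$ satisfies (\ref{chain}). \hfill$\square$
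\vspace{3mm}

\noindent{\em Lower bound in (\ref{goal})}. Given $\eta>0$, choose the $t_i$ so that every $G_z$ gives mass at most $\eta$ to each interval $(t_{i-1},t_i]$. Take independent triples $(x_z,y_z,R_z)$ from Lemma 1. For $z\ne z'$,
\begin{align*}
E\{x_zy_{z'}I(R_z\le R_{z'})\}&\le E\{F_z(t_{R_{z'}})\,y_{z'}\}
=\sum_{i=1}^N\{F_z(t_i)-F_z(t_{i-1})\}\,E\{y_{z'}I(R_{z'}\ge i)\}\\
&\le\sum_{i=1}^N\{F_z(t_i)-F_z(t_{i-1})\}\{1-G_{z'}(t_{i-1})\}\le\int F_z\,dG_{z'}+\eta .
\end{align*}
Also $x_zy_{z'}I(R_z\le R_{z'})+x_{z'}y_zI(R_{z'}\le R_z)\ge\min(x_zy_{z'},x_{z'}y_z)$. Summing with weights $w_zw_{z'}$ shows that the sum in (\ref{goal}) is at least $L_m(\bw,\bq)-\eta$. Now let $\eta\to0$.
\vspace{2mm}

\noindent{\em Attainment in (\ref{goal})}. Take a minimizer in (\ref{L}), with $x_z=y_z=0$ when $q_z=0$. Label the strata so that $x_z/y_z$ is nondecreasing among those with $q_z>0$. All masses below are spread uniformly over the stated intervals. Let $G_z$ put mass $1-y_z$ on $[0,1)$, and let $F_z$ put mass $1-x_z$ on $[K+1,K+2)$. The remaining masses go in $[z,z+1)$ as follows.

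For $m=2$, spread both over the whole interval. For $m=0$ let $c_z=0$, and for $m=1$ let $c_z=(x_z+y_z-1)_+$. In these two cases, give the three successive thirds of the interval the $F_z$-masses $(x_z-c_z,\,c_z,\,0)$ and the $G_z$-masses $(0,\,c_z,\,y_z-c_z)$.

Each pair is of type $m$; for $m=1$ this follows from $x_z-c_z\le1-y_z$. Moreover $\int F_z\,dG_z=\psi_m(x_z,y_z)=q_z$, and $\int F_z\,dG_{z'}=x_zy_{z'}I(z<z')$ for $z\ne z'$. By the choice of labels, this proves (\ref{goal}).
\vspace{2mm}

\noindent{\em Completion of the proof}. Taking $(F_z,G_z)=(F_{jz},F_{kz})$ in (\ref{goal}) gives the lower end in (i). Taking $(F_z,G_z)=(F_{kz},F_{jz})$ gives the upper ends in (i) and (ii). Under (C1) or (C2),
$$
\theta_{zz'}+\theta_{z'z}\ge\int F_{kz}\,dF_{kz'}+\int F_{kz'}\,dF_{kz}=1 ,
$$
so that $\theta\ge\theta_0:=\frac12+\sum_zw_z^2(p_z-\frac12)$.

Finally, start from any of the extremal populations and add $z\tau$ to both outcomes in stratum $z$. This preserves $\bp$ and (C$m$), and $\theta$ is continuous in $\tau$. At $\tau=K+2$ the strata do not overlap, and $\theta=\theta_0$. Hence every value between $\theta_0$ and either extreme is attained. \hfill$\square$

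\section{Proof of Theorem 2}

Write $\kappa\{(x,y),(x',y')\}=\min(xy',x'y)$. The next lemma is an equilibrium measure argument. Our choice of the extremal distribution is modeled on the use of the polar curve in the isoperimetric problem of \citet{Busemann}.
\vspace{3mm}

\noindent{\bf Lemma 2}. Let $S$ be a nonempty compact subset of $(0,1]^2$, $\nu(r)=\min_{(x,y)\in S}(x+ry)$, and $H=\int_0^\infty\nu(r)^{-2}dr$. The minimum of $E\{\kappa(\xi,\xi')\}$ over independent and identically distributed $\xi,\xi'\in S$ is $1/H$.
\vspace{2mm}

\noindent{\em Proof}. Let $(x_r,y_r)$ attain $\nu(r)$. Comparing the minimizers at two values of $r$ shows that $x_r$ is nondecreasing and $y_r$ is nonincreasing. The function $\nu$ is concave and Lipschitz, it is at least a positive multiple of $1+r$, and $\nu'(r)=y_r$ almost everywhere. Therefore $(r/\nu)'=x_r/\nu^2$ and $(-1/\nu)'=y_r/\nu^2$ almost everywhere.

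For $(x,y)\in S$, the difference $x_sy-xy_s$ is nondecreasing in $s$. Hence
$$
\int_0^\infty\frac{\min(x_sy,xy_s)}{\nu(s)^2}\,ds
=\inf_{r\ge0}\bigg\{y\int_0^r\frac{x_s\,ds}{\nu(s)^2}+x\int_r^\infty\frac{y_s\,ds}{\nu(s)^2}\bigg\}
=\inf_{r\ge0}\frac{x+ry}{\nu(r)}\ge1 ,
$$
with equality when $(x,y)$ is one of the $(x_r,y_r)$.

Let $P_0$ be the law of $(x_r,y_r)$ when $r$ has density $\nu(r)^{-2}/H$, and write $\langle P,P'\rangle=\iint\kappa\,dP\,dP'$. We have shown that $\langle P,P_0\rangle\ge1/H=\langle P_0,P_0\rangle$ for every probability measure $P$ on $S$. The kernel $\kappa=yy'\min(x/y,x'/y')$ is positive semidefinite, since $\min(s,t)$ is the covariance of Brownian motion. Thus $\langle P,P\rangle\ge2\langle P,P_0\rangle-\langle P_0,P_0\rangle\ge1/H$. \hfill$\square$
\vspace{3mm}

Apply Lemma 2 to $S=\{\psi_m=q\}$ with $q>0$. On this set $q\ge xy/2$, so for $\xi_1,\dots,\xi_K\in S$,
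$$
q\sum_zw_z^2+\sum_{z<z'}w_zw_{z'}\kappa(\xi_z,\xi_{z'})\ge\frac12\sum_{z,z'}w_zw_{z'}\kappa(\xi_z,\xi_{z'})\ge\frac1{2H}.
$$
By monotonicity, $L_m(\bw,\bq)\ge1/(2H)$ whenever all $q_z\ge q$. If all $w_z=1/K$ and $q_z=q$, then averaging over independent $\xi_z\sim P_0$ gives $L_m\le q/K+1/(2H)$. In view of Theorem 1, it remains to compute $H$. The set $S$ is symmetric, so $\nu(1/r)=\nu(r)/r$ and $2H=4\int_0^1\nu(r)^{-2}dr$.

For $m=0$, we have $\nu(r)=q+r$ on $[0,q]$ and $\nu(r)=2\sqrt{qr}$ on $[q,1]$. Hence $2H=(2-\log q)/q=1/\ell(q)$, which proves (i). For $m=2$, the same calculation with $2q$ in place of $q$ proves (iii).

For $m=1$, put $\epsilon=\sqrt{1-2q}$. The set $S$ consists of the part of the circle $(1-x)^2+(1-y)^2=\epsilon^2$ in the unit square where $x+y\ge1$, and the part of the hyperbola $xy=q$ where $x+y\le1$. It contains the point
$$
\Big(1-\frac{\epsilon}{\sqrt{1+r^2}},\ 1-\frac{\epsilon r}{\sqrt{1+r^2}}\Big)\quad\mbox{if } r\le q(1+r)^2,
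\qquad \big(\sqrt{qr},\ \sqrt{q/r}\,\big)\quad\mbox{otherwise}.
$$
If $\epsilon>0$, the gradient of $\psi_1$ at this point is a positive multiple of $(1,r)$. Since $\psi_1$ is log-concave by Pr\'ekopa's theorem, the point minimizes $x+ry$ on $S$. If $\epsilon=0$, it is the only point of $S$. In both cases $\nu=\nu_q$ as defined in (\ref{nu}), which proves the bound in (ii).

When $q\ge1/4$, only the first case of (\ref{nu}) occurs. Put $r=\tan(\pi/4-\phi)$ and $D(\phi)=\sqrt2\cos\phi-\epsilon$. Then
$$
\int_0^1\frac{dr}{\nu_q(r)^2}=\int_0^{\pi/4}\frac{d\phi}{D(\phi)^2}
=\frac1{c^2}\bigg[\frac{\sqrt2\sin\phi}{D(\phi)}+\frac\epsilon c\log\frac{\sqrt2-\epsilon\cos\phi+c\sin\phi}{D(\phi)}\bigg]_0^{\pi/4},
$$
as can be checked by differentiation. This gives (\ref{closed}). \hfill$\square$

\section{Proof of Theorem 3}

(i) By Theorem 1 and monotonicity of $L_0$, we may take all $p_z=p$ and $y_z=p/x_z$. Consider
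$$
Q(\bw,{\bm x})=\sum_{i\le z}w_iw_z\,x_i/x_z,\qquad {\bm x}\in[p,1]^K ,
$$
with $\bw$ in the closed simplex. Relabeling the strata so that $x_1\le\dots\le x_K$ cannot increase $Q$, and for such labels $pQ$ is the quantity minimized in (\ref{L}), including the diagonal sum.

Take a global minimizer with sorted $x_z$, and denote its value by $Q$. All its weights are positive. Otherwise we could drop an empty stratum and split another, of weight $w>0$, into two adjacent halves with the same $x$, which lowers the value by $w^2/4$. Thus $\ell_K(p)=pQ$, and this value is attained. The objective is strictly increasing in $x_1$ and strictly decreasing in $x_K$, so $x_1=p$ and $x_K=1$. Let $a$ strata have $x_z=p$, let $b$ have $x_z=1$, and call the other $d$ strata interior.

Define $\lambda_z=\sum_{i\le z}w_ix_i/x_z$, $\rho_z=\sum_{i\ge z}w_ix_z/x_i$, and $r_z=x_z/x_{z+1}$. Then
\begin{equation}\label{rec}
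\lambda_{z+1}=r_z\lambda_z+w_{z+1},\qquad \rho_z=w_z+r_z\rho_{z+1},\qquad \sum_zw_z(\lambda_z+\rho_z)=2Q .
\end{equation}
The derivatives of the objective in $w_z$ and in $\log x_z$ are $\lambda_z+\rho_z$ and $w_z(\rho_z-\lambda_z)$. The first order conditions are therefore
$$
\lambda_z+\rho_z=2Q\quad\mbox{for all } z,\qquad \lambda_z=\rho_z=Q\quad\mbox{for interior } z .
$$
If $r_z=1$, these conditions and (\ref{rec}) give $w_z=w_{z+1}$. So the first $a$ weights are equal, and so are the last $b$.

Suppose that $d=0$, and let $W$ be the total weight of the first $a$ strata. The objective is
$$
\frac{W^2}{2\gamma_a}+\frac{(1-W)^2}{2\gamma_b}+pW(1-W).
$$
Its minimum is attained in $(0,1)$ and equals $Q_{ab}$ in (\ref{Q}).

Suppose that $d\ge1$, and put $s=r_a$ and $t=r_{K-b}$, both in $(0,1)$. We have $\lambda_a=aw_1$ and $\rho_a=w_1+sQ$, so that $aw_1=Q\gamma_a(2-s)$. The condition $\lambda_{a+1}=Q$ then gives $w_{a+1}=Q\{1-\gamma_as(2-s)\}$. In the same way, $bw_K=Q\gamma_b(2-t)$ and $w_{K-b}=Q\{1-\gamma_bt(2-t)\}$. For adjacent interior strata, (\ref{rec}) gives $w_z=w_{z+1}=Q(1-r_z)$. Hence all interior weights equal $Q(1-r)$ for a single $r$, and all ratios between adjacent interior strata equal $r$. Since $\prod_zr_z=p$, the equations (\ref{rst}) hold. Since the weights sum to one, $Q=Q_{ab}$.

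Conversely, a solution of (\ref{rst}) defines positive weights and a feasible ${\bm x}$ by these formulas. The two recursions in (\ref{rec}) then give $\lambda_z+\rho_z=2Q_{ab}$ for all $z$, so the objective equals $Q_{ab}$. This proves the formula for $\ell_K$.

Writing $x_z=p^{\sigma_z}$ with $\sigma_z\in[0,1]$ shows that $\ell_K(p)/p$ is continuous in $p$. It is positive and nondecreasing, and its limit as $p\to1$ is $(K+1)/(2K)$, which lies in $(1/2,1)$. The statements about $p_K^*$ follow.
\vspace{2mm}

\noindent(ii) Let $K$ be even and $p\ge1-2/K$. We show that (\ref{rst}) has no solution. If $d\ge2$, then $\min(a,b)\le(K-2)/2$, and a solution would give $p<r<\min(\gamma_a,\gamma_b)\le1-2/K$. If $d=1$, then $a\ne b$, say $a<b$. Since $b+(a+1)=K$, a solution would give
$$
1-(1-t)^2<\frac{\gamma_a}{\gamma_b}=1-\frac{b-a}{b(a+1)}\le1-\frac4{K^2},
$$
and hence $p<t<1-2/K$. So $d=0$, and
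$$
Q=\frac12\Big(1+\sum_zw_z^2\Big)-(1-p)W(1-W)\ge\frac12+\frac1{2K}-\frac{1-p}4 ,
$$
with equality for equal weights and $a=b$. This is the stated formula. The positive root of $p^2+(1+2/K)p=2$ exceeds $1-2/K$, so it is $p_K^*$.
\vspace{2mm}

\noindent(iii) By monotonicity, take all $q_z=q=1-p$. Put $\sigma_z=\log x_z\in[\log(2q),0]$, labeled in increasing order. The quantity minimized in $L_2$, including the diagonal sum, is $q\,\bw^\top M\bw$, where $M_{zz'}=e^{-|\sigma_z-\sigma_{z'}|}$ is positive semidefinite. Let $\delta_z=\sigma_{z+1}-\sigma_z$ and $\delta_0=\delta_K=\infty$, and put
$$v_z=\tfrac12\{\tanh(\delta_{z-1}/2)+\tanh(\delta_z/2)\}.$$
These are the familiar generalized least squares weights for an Ornstein-Uhlenbeck covariance. Since $(1+e^{-\delta})\tanh(\delta/2)=1-e^{-\delta}$, the contributions to $(M{\bm v})_z$ from the gaps on each side of $z$ telescope to $1/2$. Thus $M{\bm v}={\bm 1}$. By the Cauchy-Schwarz inequality, and because $\tanh$ is increasing and concave on $[0,\infty)$,
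$$
\frac1{\bw^\top M\bw}\le\sum_zv_z=1+\sum_{z=1}^{K-1}\tanh\frac{\delta_z}2\le1+(K-1)\tanh\bigg\{\frac{-\log(2q)}{2(K-1)}\bigg\}.
$$
Equality holds when the $\sigma_z$ are equally spaced from $\log(2q)$ to $0$ and $\bw$ is proportional to ${\bm v}$. Theorem 1(ii) completes the proof. \hfill$\square$

\section{Proof of Theorem 4}

Given all the $Z_i$ and $A_i$, the observed outcomes are independent with distributions $F_{A_iZ_i}$. So $\widehat\theta_{zz'}$ has conditional mean $\theta_{zz'}$ and conditional variance at most $n_{zj}^{-1}+n_{z'k}^{-1}$. Also
$$
U_{jk}=\sum_{z,z'}\frac{n_{zj}}{n_j}\frac{n_{z'k}}{n_k}\,\widehat\theta_{zz'} .
$$
By (D), $n_{zt}/n_t=w_z+O_p(n^{-1/2})$ and $\bar\bX_t-\bar\bX=O_p(n^{-1/2})$. The vectors $\widehat\bbeta_t$ are $O_p(1)$, because the sample covariances in them are bounded and the sample covariance matrix of $\bX$ has a nonsingular limit. These bounds do not involve the outcome distributions. Hence, along any sequence of populations with fixed $\bw$,
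$$
T^{\rm C}=\sqrt n\,\big(\theta-\tfrac12\big)+O_p(1),\qquad T^{\rm S}=\sqrt n\sum_zw_z\big(p_z-\tfrac12\big)+O_p(1).
$$
Part (i) now follows from Theorem 3(i). The implication in (ii) follows from the lower end in Theorem 1(ii), and (iii) follows from that implication and (\ref{three}).

For the rest of (ii), use the population constructed in Appendix A that attains (\ref{root}), with $\epsilon=n^{-1/3}$. Then $\sqrt n(\theta-\frac12)=n^{1/6}/2\to\infty$, while the conditional mean of $T^{\rm S}$ is $n^{-1/6}/2\to0$. In this population $\sup_t|F_{jz}(t)-F_{kz}(t)|=\epsilon$. So the variance of $F_{kz}(Y)$ for $Y\sim F_{jz}$, and that of $F_{jz}(Y)$ for $Y\sim F_{kz}$, both tend to $1/12$.

Conditionally, $\widehat\theta_{zz}$ differs from its H\'ajek projection by a term with mean zero and variance at most $(n_{zj}n_{zk})^{-1}$. The projections are averages of independent bounded variables. By the Lindeberg theorem, $T^{\rm S}$ is asymptotically normal with mean zero and variance
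$$
\sum_z\frac{w_z^2}{12}\Big(\frac1{w_z\pi_j}+\frac1{w_z\pi_k}\Big)=\sigma_0^2 .
$$
This completes the proof. \hfill$\square$

\end{document}
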